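# Allocation-Aware Convergence: Why SAMuon Can Outperform Muon, and How to Choose Its Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-Aware Muon (SAMuon) gives the $i$-th singular direction of its momentum buffer a scale $s_i\in[1,\gamma]$. It trains language models faster than Muon, yet its published guarantee requires $\gamma^4$ times as many samples. We prove an *allocation-aware* guarantee for the same update. For wide matrices with regular gradient noise, the sample complexity is proportional to $(\sum_i\varsigma_i/s_i)^2\sum_i s_i^2\ell_i$, where $\varsigma_i$ and $\ell_i$ are the noise level and curvature at rank $i$. A flat profile recovers the best known bound for Muon. The *cube-root profile* $s_i\propto(\varsigma_i/\ell_i)^{1/3}$ improves that bound whenever it is not flat. We also prove a separation: on a convex $r\times n$ problem, SAMuon's complexity coefficient is smaller than Muon's by a factor of order $\gamma$, for any $\gamma\le r$ and every constant learning rate and momentum that Muon may use. Finally, under the original assumptions alone, we show that $\gamma$ cannot be removed from the guarantee, but that a simple gain cap removes it and attains the minimax rate.

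## 1 Introduction

Muon [2] accelerates language model pretraining by giving all singular directions of its momentum buffer the same scale. Wu et al. [1] found that Transformer losses tolerate much longer steps in the bulk of this spectrum than at its head. Their optimiser, SAMuon, multiplies the bulk by a tail boost $\gamma$ and reaches Muon's loss with 13–24% fewer tokens.

Their convergence theorem points the other way. Consider an $L$-smooth loss on $r\times n$ matrices, with initial gap $\mathcal D$ and gradient variance $\sigma^2$. Optimally tuned, that theorem reaches an average gradient nuclear norm of $\epsilon$ after

$$
O\big(\gamma^4r^2L\sigma^2\mathcal D\,\epsilon^{-4}+\gamma^2rL\mathcal D\,\epsilon^{-2}\big)\tag{1}
$$

steps. At the tuned value $\gamma=7.07$, the leading term is about 2500 times that of Muon. The bound also ignores which ranks are boosted. We therefore ask: **how does the convergence rate depend on the spectral allocation, and can an allocation provably beat Muon?**

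The proof in [1] credits every step with the smallest scale and charges it for the largest. We instead use the fact that gradient noise places a floor under the buffer's spectrum. Progress then depends on a harmonic sum of the scales, and each rank pays only for its own curvature.

**Our contributions:**

**1) An allocation-aware convergence theorem.** Theorem 4.5 covers the exact-whitening update of [1] without modification, including momentum and spectral warmup. It assumes regular noise and sufficiently wide matrices. For a head of $k$ ranks, it replaces $\gamma^4r^2$ in (1) by $r(r+k\gamma^2)$. With anisotropic curvature, it improves on the best known bound for Muon.

**2) A separation from Muon.** Theorem 4.8 pairs an upper bound for SAMuon with a lower bound for Muon on the same problem. The gap in complexity can be of order $r$. To our knowledge, this is the first such separation for a rank-based allocation.

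**3) A worst-case guarantee free of $\gamma$.** Under only the assumptions of [1], Proposition 5.1 shows that the factor $\gamma^2$ in (1) is necessary. Theorem 5.2 removes $\gamma$ from both terms by capping the gain on small singular values.

## 2 Related work

**Convergence Guarantees for Muon.** The theorem of [1] extends the analysis of Shen et al. [3]. Zhang and Lin [7] and Hübler et al. [8] give tight rates under heavy-tailed noise. The inexact-update theorem of [7] applies to SAMuon after division by $\gamma$, and again yields $\gamma^4$ at finite variance.

The sharpest spectrum-aware result we know is that of Tao et al. [5], building on [6]. Suppose the noise has row covariance at most $\Sigma^2$ and the curvature is bounded by a matrix $\Lambda$, as in [3, 4]. Their bound then gives

$$
O\big((\operatorname{tr}\Sigma)^2\operatorname{tr}\Lambda\;\mathcal D\,\epsilon^{-4}\big).\tag{2}
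$$

They show that their bound is tight for Muon over a class with less regular noise than ours. We prove our own lower bound so that both optimisers are compared on one problem.

**Non-Uniform Spectral Shaping.** Shumaylov et al. [9] prove convergence of general preconditioned spectral descent. DynMuon [10] motivates negative spectral exponents through a local model that assumes alignment of gradients and curvature. Chaitanya et al. [11] characterise when reweighting a single update helps to first order. Our bounds cover whole non-convex trajectories and assume no alignment. The cap in Section 5 is a form of spectral clipping [12], and its proof adapts the moving-average argument of Guo et al. [16].

**Orthogonalisation under Noise.** Chen et al. [13], Xie [14] and Paquette et al. [15] study the mean of Muon's update under noise. The view that this mean responds linearly to a weak gradient is due to that line of work. We need an inequality valid at every signal strength, for a map that is discontinuous and not monotone. Lemma 4.4 supplies it.

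## 3 Preliminaries

Let $l:\mathbb R^{r\times n}\to\mathbb R$ with $2\le r\le n$, and let $\mathcal D>0$ satisfy $l(W_1)-\inf l\le\mathcal D$. For a profile $s\in[1,\gamma]^r$ and an SVD $M=\sum_i\sigma_iu_iv_i^\top$ with $\sigma_1\ge\dots\ge\sigma_r$, define

$$
\mathcal S_s(M)=\sum_{i=1}^r s_i\,u_iv_i^\top .
$$

Ties and zero singular values are resolved by any measurable rule. Given a deterministic schedule $s(t)\in[1,\gamma]^r$ and $M_0=0$, the update is

$$
M_t=\mu M_{t-1}+(1-\mu)G_t,\qquad Q_t=\mathcal S_{s(t)}(M_t),\qquad W_{t+1}=W_t-\eta Q_t.\tag{3}
$$

Muon has $s=(1,\dots,1)$, and SAMuon-lite has $s=(1,\gamma,\dots,\gamma)$. SAMuon rises from $1$ to $\gamma$ over its first $k$ ranks.

Write $\alpha=1-\mu$, $g_t=\nabla l(W_t)$ and $\xi_t=G_t-g_t$. Let $\mathcal F_t$ be the history before $G_t$ is drawn. We always assume $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi_t\|_F^2\mid\mathcal F_t]\le\sigma^2$, with the batch size absorbed into $\sigma$. The performance measure is that of [1]:

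$$
\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\|g_t\|_* .
$$

Throughout, $Z$ is an $r\times n$ matrix of independent $N(0,1/n)$ entries.

## 4 Allocation-aware convergence of SAMuon

### 4.1 Assumptions

**Assumption 4.1 ($\Lambda$-Smoothness).** For a positive definite $\Lambda\in\mathbb R^{r\times r}$ and $\|X\|_\Lambda^2=\operatorname{tr}(X^\top\Lambda X)$,

$$
\|\nabla l(W)-\nabla l(W')\|_{\Lambda^{-1}}\le\|W-W'\|_\Lambda\quad\text{for all }W,W'.
$$

The smoothness assumption of [1] is the case $\Lambda=LI$.

**Assumption 4.2 (Regular Noise).** The covariance of $\xi_t$ given $\mathcal F_t$ is $\mathcal C(W_t)$, an operator on $\mathbb R^{r\times n}$. The map $\mathcal C$ is uniformly continuous, with eigenvalues bounded away from $0$ and $\infty$. Moreover, $\mathbb E[\|\xi_t\|_F^2\mathbf 1\{\|\xi_t\|_F>R\}\mid\mathcal F_t]\to0$ as $R\to\infty$, uniformly over times and histories.

At a point $W$, let $\Xi$ be the centred Gaussian matrix with covariance $\mathcal C(W)$. Put $\Sigma=(\mathbb E\,\Xi\Xi^\top)^{1/2}$, with eigenvalues $\varsigma_1\ge\dots\ge\varsigma_r$. The *curvature at rank $i$* is

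$$
\ell_i=\mathbb E\big[u_i(\Xi)^\top\Lambda\,u_i(\Xi)\big],\qquad\text{so that}\qquad\sum_i\ell_i=\operatorname{tr}\Lambda .
$$

**Assumption 4.3 (Width).** For every $W$ and every profile $s=s(t)$, one of the following holds.

- **(a)** $\Xi$ has the law of $\Sigma Z$, and $n\ge C_0(\max_is_i)\operatorname{tr}\Sigma/\min_i(s_i\varsigma_i)$.
- **(b)** For some $\chi\ge1$ and $0\le k<r$: the condition number of $\mathcal C(W)$ is at most $\chi$; $s_{k+1}=\dots=s_r$; $\varsigma_i-\varsigma_{i+1}\ge\varsigma_1/\chi$ for $i\le k$; and $n\ge n_0(r,\gamma,\chi)$.

The absolute constant $C_0$ and the threshold $n_0$ are fixed in Appendix A. Case (a) needs no spectral gap. It requires only a constant aspect ratio when $\operatorname{tr}\Sigma=O(r\varsigma_r)$ and $s_i\varsigma_i\ge\varsigma_r\max_js_j$ for all $i$. Case (b) permits general correlations between entries.

### 4.2 Main convergence theorems

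**Lemma 4.4 (Mean Descent).** If $(\Xi,s)$ satisfies (a) or (b), then for every $X\in\mathbb R^{r\times n}$,

$$
\mathbb E\langle X,\mathcal S_s(X+\Xi)\rangle\ \ge\ \frac{\|X\|_*^2}{4\big(\|X\|_*+2\sum_i\varsigma_i/s_i\big)} .
$$

Define

$$
\mathcal A_t=\sup_W\sum_i\frac{\varsigma_i}{s_i(t)},\qquad \mathcal B_t=\sup_W\sum_is_i(t)^2\ell_i ,
$$

and let $\mathcal A$ and $\mathcal B$ be their averages over $t\le T$.

**Theorem 4.5 (Allocation-Aware Ergodic Convergence).** Under Assumptions 4.1–4.3, there is $K_0$ such that for every $K\ge K_0$ and every $T\ge T_0(K)$, the update (3) with

$$
1-\mu=\frac K{\sqrt T},\qquad\eta=\sqrt{\frac{(1-\mu)\mathcal D}{\mathcal BT}}
$$

satisfies

$$
\mathcal R_T\le12\left(\frac{\mathcal A^2\mathcal B\,\mathcal D}{T}\right)^{1/4}.\tag{4}
$$

Here $K_0$ depends only on $r,n,\gamma,\Lambda,\mathcal D$ and the eigenvalue bounds of $\mathcal C$. The threshold $T_0(K)$ depends also on the continuity and integrability moduli in Assumption 4.2. If the noise is conditionally Gaussian with constant covariance, one may take $T_0(K)=K^2$. In that case (4) holds for any fixed $\mu\in[0,1)$ once $T$ is large.

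**Corollary 4.6 (Improved Coefficients).** In the setting of Theorem 4.5, consider a static profile.

1. If $\Lambda=LI$ and $s_i=\gamma$ for $i>k$, then $\mathcal A^2\mathcal B\le r(r+k\gamma^2)L\sigma^2$.
2. If $\mathcal C$ is constant, then $\mathcal A^2\mathcal B$ is minimised by $s_i\propto(\varsigma_i/\ell_i)^{1/3}$, with value

$$
\Big(\sum_i\varsigma_i^{2/3}\ell_i^{1/3}\Big)^3\ \le\ (\operatorname{tr}\Sigma)^2\operatorname{tr}\Lambda .
$$

The inequality is strict unless $\varsigma_i/\ell_i$ is the same for all $i$. The minimum is a valid coefficient in (4) whenever the cube-root profile satisfies Assumption 4.3.

*Proof.* For the first claim, Cauchy–Schwarz gives $\mathcal A^2\le\sigma^2\sum_is_i^{-2}\le\sigma^2(k+r/\gamma^2)$, and $\mathcal B\le Lr\gamma^2$. For the second, apply Hölder's inequality and its equality case to $\varsigma_i^{2/3}\ell_i^{1/3}=(\varsigma_i/s_i)^{2/3}(s_i^2\ell_i)^{1/3}$. The flat profile gives the right-hand side. ∎

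**Remark 4.7.** The first claim removes $\gamma$ from the leading term of (1) whenever $k\gamma^2\le r$. The second improves on (2). It favours a small head and a large bulk when curvature falls with rank faster than the noise level does.

### 4.3 Why SAMuon can outperform Muon

A smaller upper bound does not show that Muon is slower, so we also prove a lower bound. Fix $\gamma\in[1,r]$ and take one sharp, noisy row:

$$
\Lambda=\operatorname{diag}(\gamma^2r,1,\dots,1),\qquad\Sigma=\operatorname{diag}(2r/\gamma,1,\dots,1),\qquad\xi_t=\Sigma Z_t,\tag{5}
$$

where the $Z_t$ are independent copies of $Z$.

**Theorem 4.8 (Separation).** There is an absolute constant $c>0$ with the following property. Fix $r,\gamma,\mathcal D$. For every sufficiently large $T$, and then every sufficiently large $n$, there is a convex $\Lambda$-smooth loss with gap at most $\mathcal D$ such that, under the noise (5):

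1. SAMuon-lite with $\mu=0$ and $\eta=\sqrt{\mathcal D/(\gamma^2rT)}$ has $\mathcal R_T\le14\,(r^3\mathcal D/T)^{1/4}$.
2. Muon with any $\eta\ge0$ and $\mu\in[0,1)$ has $\mathcal R_T\ge c\,(\gamma r^3\mathcal D/T)^{1/4}$.

The coefficient of $\mathcal D\epsilon^{-4}$ is therefore $O(r^3)$ for SAMuon-lite and $\Omega(\gamma r^3)$ for Muon. On this problem, (2) gives $O(\gamma^2r^3)$. SAMuon-lite is not told which row is sharp.

## 5 Removing the tail boost from the worst-case bound

We now drop Assumptions 4.2 and 4.3 and take $\Lambda=LI$, which is the setting of [1]. Here some dependence on $\gamma$ is unavoidable for (3).

**Proposition 5.1 (The Uncapped Update Pays for Its Boost).** Let $\sigma=0$, and fix a static profile with $s_1=1$. Put $q^2=\sum_is_i^2$. For every $\eta>0$, $\mu\in[0,1)$ and $T\ge q^2$, some $L$-smooth loss with gap at most $\mathcal D$ gives $\mathcal R_T\ge\frac q{12}\sqrt{L\mathcal D/T}$.

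For SAMuon, $q^2\ge\gamma^2(r-k)$, so the second term of (1) is tight when $k\le r/2$. The hard instance has tiny bulk singular values that still receive full steps. To prevent this, replace $Q_t$ in (3) by

$$
Q_t=\sum_i\min\Big\{s_i(t),\frac{\sigma_i(M_t)}\rho\Big\}\,u_iv_i^\top.\tag{6}
$$

This adds no optimiser state. It agrees with SAMuon on every singular value above $\gamma\rho$.

**Theorem 5.2 (Convergence of Capped SAMuon).** Let $V=L\mathcal D/(\alpha T)+\alpha\sigma^2$, $\rho=10\sqrt{V/r}$ and $\eta=\alpha\rho/(2L)$. For every $T\ge1$, every $\alpha\in(0,1]$ and arbitrary scales $s_i(t)\ge1$, the update (6) satisfies $\mathcal R_T\le8\sqrt{rV}$. In particular, $\alpha=\min\{1,\sqrt{L\mathcal D/(\sigma^2T)}\}$ gives

$$
\mathcal R_T\le12\Big(\frac{r^2L\sigma^2\mathcal D}T\Big)^{1/4}+8\sqrt{\frac{rL\mathcal D}T}.
$$

**Remark 5.3.** This rate is minimax optimal when $n$ may be large. In sufficiently high dimension, Euclidean $\epsilon$-stationarity requires $\Omega(L\sigma^2\mathcal D\epsilon^{-4}+L\mathcal D\epsilon^{-2})$ stochastic gradients for small $\epsilon$ [18]. The isometry $\iota(v)=r^{-1/2}I_r\otimes v^\top$ satisfies $\|\iota(v)\|_*=\sqrt r\,|v|$. Composing a hard function with the adjoint of $\iota$ therefore transfers that lower bound, with $\epsilon/\sqrt r$ in place of $\epsilon$.

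## 6 Discussion

**The bound can be estimated by spectral probing.** The quantity $\ell_i$ is a counterpart of the per-rank curvature measured in [1], evaluated on a noise-dominated buffer. The levels $\varsigma_i$ can be estimated from differences of mini-batch gradients. Corollary 4.6 thus suggests a concrete profile to test. We have run no experiments.

**What the results leave open.** Theorem 4.5 assumes more about the noise than [1] and excludes square matrices. Its thresholds are not explicit, so it describes the high-accuracy regime. Theorem 5.2 has none of these restrictions, but it changes the update. The lower bound for Muon concerns constant hyperparameters and lets $n$ grow with $T$. Its constant is too small to certify a gain at $\gamma\approx7$. As in [1], all results assume exact singular vectors.

## 7 Conclusion

We replaced a guarantee that only worsens with the tail boost by one that depends on the whole spectral profile. The new bound identifies a cube-root allocation and improves on the best known bound for Muon. A lower bound shows that the advantage over Muon can grow linearly with the rank. Without regular noise, a gain cap restores the minimax rate for every allocation.

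## Appendix A. Proof of the mean descent inequality

### A.1 Setup and notation

Unlabelled matrix norms are Frobenius norms. The appendices use the following standard facts.

- **(F1)** A standard Gaussian $r\times N$ matrix $\Gamma$, with $N\ge r\ge2$, satisfies $\mathbb E\|\Gamma\|_{\rm op}\le\sqrt r+\sqrt N$. For $x\ge1$, it satisfies $\mathbb P\big(\sigma_r(\Gamma)^{-1}\ge xe\sqrt N/(N-r+1)\big)\le x^{-(N-r+1)}$ [19].
- **(F2)** Mirsky's inequality states that $\sum_i|\sigma_i(A+E)-\sigma_i(A)|\le\|E\|_*$. By the Davis–Kahan theorem, a symmetric perturbation $E$ moves the projector of a simple eigenvalue of a symmetric matrix by $O(\|E\|/d)$, where $d$ is its distance from the other eigenvalues [20].
- **(F3)** The points of a unit cube within distance $a\le1$ of the zero set of a non-zero real polynomial have volume at most $Ca$. Here $C$ depends only on the degree and the dimension [21].
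- **(F4)** Suppose a martingale-difference array satisfies the conditional Lindeberg condition and its summed conditional covariances converge in probability to a constant. Then its sums converge in law to the centred Gaussian with that covariance [22]. Convergence in law is metrised by the Prokhorov distance. Laws at Prokhorov distance below $a$ can be coupled to differ by at most $a$ with probability at least $1-a$ [23].
- **(F5)** Let $\Xi,\Xi'$ be centred and jointly Gaussian, each with covariance $\mathcal C$, and with cross-covariance $\varrho\,\mathcal C$ for some $\varrho\in[0,1]$. For square-integrable $F$ of mean zero, Mehler's expansion gives $\mathbb E\langle F(\Xi),F(\Xi')\rangle\le\varrho\,\mathbb E\|F(\Xi)\|^2$ in any inner product.

For $M=X+\Xi$, set

$$
H=H(M)=\sum_is_i\sigma_i^{-1}u_iu_i^\top,\qquad P=\mathbb E\langle X,HX\rangle .
$$

Almost surely, $H$ depends only on $MM^\top$, and $\mathcal S_s(M)=HM$.

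### A.2 Detailed proof of Lemma 4.4

**Step 1: The Harmonic Sum.** As is usual for adaptive methods [4], we begin with $\|X\|_*\le\|H^{-1/2}\|\,\|H^{1/2}X\|$. Taking expectations gives $\|X\|_*^2\le P\,\mathbb E\operatorname{tr}H^{-1}$. Since $s_i\ge1$, (F2) gives

$$
\operatorname{tr}H^{-1}=\sum_i\sigma_i(M)/s_i\le\|X\|_*+\sum_i\sigma_i(\Xi)/s_i .
$$

In both cases we will check that $\mathbb E\sigma_i(\Xi)\le2\varsigma_i$. It follows that

$$
P\ge\frac{\|X\|_*^2}{\|X\|_*+2\sum_i\varsigma_i/s_i}.\tag{7}
$$

It then suffices to show that $\mathbb E\langle X,HM\rangle\ge P/4$. Steps 2–4 treat case (a), with $C$ denoting absolute constants.

**Step 2: The Noise Floor.** Put $\bar s=\max_is_i$ and $\beta=\min_is_i\varsigma_i$. Condition (a) implies $n\ge C_0r$, and we take $C_0\ge4$. By (F1), $\mathbb E\sigma_i(\Sigma Z)\le\varsigma_i\mathbb E\|Z\|_{\rm op}\le2\varsigma_i$.

The claim is invariant under right rotations of $X$. We may therefore assume that $\Sigma^{-1}X$ has orthogonal columns $y_1,\dots,y_r$ followed by zero columns. Write $x_j=\Sigma y_j$, and let $z_j$ be the columns of $Z$.

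Let $Z_0$ consist of the last $n-r$ columns of $Z$, and put $\omega=\sigma_r(Z_0)$. Then (F1) gives $\mathbb E\omega^{-4}\le C$. Since $MM^\top\succeq\omega^2\Sigma^2$, we have $\sigma_i(M)\ge\omega\varsigma_i$. Together with operator monotonicity of the square root, this yields

$$
H\preceq\frac{\bar s}{\omega}\,\Sigma^{-1},\qquad H^{-1}\preceq\frac{MM^\top}{\beta\omega}.\tag{8}
$$

For any vector $v$, Cauchy–Schwarz and Gaussian moment bounds give $\mathbb E[|M^\top v|^2/\omega]\le Cv^\top(XX^\top+\Sigma^2)v$. Jensen's inequality gives $\mathbb EH\succeq(\mathbb EH^{-1})^{-1}$. Hence

$$
P\ge\frac\beta C\operatorname{tr}\big(X^\top(XX^\top+\Sigma^2)^{-1}X\big)=\frac\beta C\sum_{j\le r}\frac{|y_j|^2}{1+|y_j|^2}.\tag{9}
$$

**Step 3: A Rotation Identity.** Let $\bar Q(X)=\mathbb E\,\mathcal S_s(X+\Sigma Z)$. This Gaussian convolution is smooth. Its derivative in direction $E$ is $n\,\mathbb E[\mathcal S_s(M)\langle Z,\Sigma^{-1}E\rangle]$. It also satisfies $\bar Q(XO)=\bar Q(X)O$ for orthogonal $O$.

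Fix $j\le r<m$, and differentiate the last identity at $\theta=0$ along $O=\exp(\theta(e_je_m^\top-e_me_j^\top))$. The matrix $XO$ moves in direction $x_je_m^\top$. Reading off column $m$ gives

$$
\bar Q(X)e_j=n\,\mathbb E[H\Sigma z_mz_m^\top y_j].
$$

Average over $m>r$ and put $R=\frac n{n-r}Z_0Z_0^\top$. We obtain

$$
\bar Q(X)e_j=\mathbb E\big[H(x_j+\Sigma(R-I)y_j)\big].
$$

By definition, we also have $\bar Q(X)e_j=\mathbb E[H(x_j+\Sigma z_j)]$.

**Step 4: Absorbing the Cross Terms.** Set $w_j=(R-I)y_j$ if $|y_j|\le1$, and $w_j=z_j$ otherwise. Step 3 and Young's inequality give

$$
\langle X,\bar Q(X)\rangle=\sum_{j\le r}\mathbb E\big[x_j^\top H(x_j+\Sigma w_j)\big]\ge\frac P2-\frac12\sum_{j\le r}\mathbb E\big[w_j^\top\Sigma H\Sigma w_j\big].
$$

The matrix $R-I$ is an average of $n-r$ independent centred terms $nz_mz_m^\top-I$. Thus, in any fixed orthonormal basis, each coordinate of $w_j$ has $L^4$ norm at most $C\min\{1,|y_j|\}/\sqrt n$. Working in the eigenbasis of $\Sigma$, (8) and Cauchy–Schwarz give

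$$
\mathbb E\big[w_j^\top\Sigma H\Sigma w_j\big]\le\bar s\,\mathbb E\big[\omega^{-1}w_j^\top\Sigma w_j\big]\le\frac{C\bar s\operatorname{tr}\Sigma}n\min\{1,|y_j|^2\}.
$$

By (9), these terms sum to at most $P/2$ when $C_0$ is large enough. This proves case (a).

**Step 5: General Covariance.** In case (b), rescale so that $\varsigma_1=1$, and let $C$ depend on $r,\gamma,\chi$. The spectrum of $\mathcal C$ then lies in $[1/(\chi n),\chi/n]$, and $\varsigma_r^2\ge1/\chi$. Gaussian moment bounds give

$$
\mathbb E\|\Xi\Xi^\top-\Sigma^2\|^2\le\frac Cn,\qquad
\|\Xi X^\top\|_{L^4}\le\frac{C\|X\|}{\sqrt n},\qquad
\|\langle\mathcal C^{-1}\Xi,X\rangle\|_{L^4}\le C\sqrt n\,\|X\|.\tag{10}
$$

The first bound implies $\mathbb E\sigma_i(\Xi)\le2\varsigma_i$ for large $n$.

In law, $\Xi$ is $\chi^{-1/2}Z$ plus an independent Gaussian matrix. Conditioning on the latter and rotating as in Step 2 gives $\mathbb E\|H(X+\Xi)\|^4\le C$ for every $X$.

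Let $H_0$ be the value of $H$ at $MM^\top=\Sigma^2$. The profile changes only across spectral gaps. So $H_0$ is well defined and $H$ is continuous at $\Sigma^2$, uniformly over the compact set of admissible pairs $(\Sigma,s)$. By (10) and the fourth-moment bound,

$$
\zeta:=\sup_{\|X\|\le\theta}\|H(X+\Xi)-H_0\|_{L^2}\longrightarrow0\qquad\text{as }\theta\to0,\ n\to\infty .
$$

For $v\in[0,1]$, define $F(v)=\mathbb E\operatorname{tr}[(H(vX+\Xi)-H_0)\,\Xi X^\top]$. Then $\mathbb E\langle X,HM\rangle=P+F(1)$, and $F(0)=0$ by symmetry. Differentiating the Gaussian density gives

$$
F'(v)=\mathbb E\operatorname{tr}\big[(H(vX+\Xi)-H_0)\big(\Xi X^\top\langle\mathcal C^{-1}\Xi,X\rangle-XX^\top\big)\big].
$$

Take $\theta\le1$ and use (7) and (10).

- If $\|X\|\le\theta$, then $|F(1)|\le C\zeta\|X\|^2$ and $P\ge\|X\|^2/C$.
- If $\|X\|>\theta$, then $|F(1)|\le C\|X\|/\sqrt n$ and $P\ge\theta\|X\|/C$.

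Choosing $\theta$ small and then $n_0$ large gives $|F(1)|\le P/2$ in both ranges. ∎

## Appendix B. Convergence proof with momentum

### B.1 Setup and notation

Here $C$ denotes constants with the same dependencies as $K_0$. We write $o(\delta)$ for terms whose ratio to $\delta$ tends to zero with $\delta$, at a rate with those same dependencies.

**Lemma B.1 (Stability).** Let $X$ be fixed and let $\Xi$ be centred Gaussian with covariance $\mathcal C(W)$. Let $M$ be any random matrix with $\mathbb P(\|M-X-\Xi\|>a)\le\pi$. Then

$$
\mathbb E\|\mathcal S_s(M)-\mathcal S_s(X+\Xi)\|\le C(a^{3/4}+\pi).
$$

*Proof.* Put $d(A)=\min_{i\le r}(\sigma_i(A)-\sigma_{i+1}(A))$, with $\sigma_{r+1}=0$. Apply (F2) to the symmetric dilation of $A$. Since $\mathcal S_s$ is bounded,

$$
\|\mathcal S_s(A+E)-\mathcal S_s(A)\|\le C\min\{1,\|E\|/d(A)\}\le C(\|E\|/d(A))^{3/4}.
$$

The matrix $A$ is within distance $d(A)$ of the zero set of the polynomial $\det(AA^\top)\operatorname{disc}(AA^\top)$, where disc is the discriminant of the characteristic polynomial. Apply (F3) to a grid of unit cubes centred at $X$, and sum against the Gaussian density. This gives $\mathbb P(d(X+\Xi)\le x)\le Cx$, uniformly in $X$. Hence $\mathbb E\,d(X+\Xi)^{-3/4}\le C$, and the claim follows. ∎

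### B.2 Detailed proof of Theorem 4.5

**Step 1: Rescaling to the Noise Level of the Buffer.** Set

$$
\nu^2=\frac\alpha{1+\mu},\qquad\delta=\frac\eta{\alpha\nu},\qquad X_t=\frac{g_t}\nu,\qquad N_t=\sqrt{1-\mu^2}\sum_{i\le t}\mu^{t-i}\xi_i .
$$

The parameter choices give

$$
\delta^2=\frac{(1+\mu)\mathcal D}{\mathcal BK^2},\qquad\frac{\mathcal D}{\eta\nu T}=\delta\mathcal B,\qquad\frac1{\alpha T}=\frac{\delta^2\nu^2\mathcal B}{\mathcal D}.\tag{11}
$$

All $\mathcal A_t$ and $\mathcal B_t$ lie in $[1/C,C]$, so a large $K_0$ makes $\delta$ as small as we need. Summing the descent lemma gives

$$
\delta\mathcal B\ge\frac1T\sum_{t=1}^T\mathbb E\Big[\langle X_t,Q_t\rangle-\frac{\alpha\delta}2\|Q_t\|_\Lambda^2\Big].\tag{12}
$$

Smoothness also gives $\|g_1\|_{\Lambda^{-1}}^2\le2\mathcal D$ and

$$
\|X_{t+1}-X_t\|_{\Lambda^{-1}}\le\alpha\delta\|Q_t\|_\Lambda.\tag{13}
$$

Write $M_t/\nu=X_t+N_t+E_t$. Then $E_1=-\mu X_1$ and $E_t=\mu(E_{t-1}+X_{t-1}-X_t)$. Therefore $\|E_t\|\le C(\mu^t/\nu+\delta)$. Also $\mathbb E\|N_t\|^2\le C$.

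Define

$$
\varphi_t(u)=\frac{u^2}{4(u+2\mathcal A_t)},\qquad\psi_t=\mathbb E\varphi_t(\|X_t\|_*),\qquad\Psi=\frac1T\sum_t\psi_t .
$$

The function $\varphi_t$ is increasing. It satisfies $\min\{u,u^2\}/C\le\varphi_t(u)\le u$ and $\varphi_t(u+v)\le2\varphi_t(u)+2\varphi_t(v)$. Our goal is $\Psi\le17\delta\mathcal B$.

**Step 2: The Initial Iterations.** Since $\langle M_t,Q_t\rangle\ge\|M_t\|_*$, every matrix $X$ satisfies the coarse bound used in [1]:

$$
\langle X,Q_t\rangle\ge\|X\|_*-C\|M_t/\nu-X\|.\tag{14}
$$

Let

$$
J=\lceil3\alpha^{-1}\log(1/\delta)\rceil,\qquad t_0=J+\lceil\alpha^{-1}\log(1/\nu)\rceil,\qquad t_1=t_0+J.
$$

Then $\mu^J\le\delta^3$, and $\|E_t\|\le C\delta$ for $t>t_0$. Since $\nu\le1$, (11) gives $t_1/T\le C\delta^2\log(1/\delta)$ and $T^{-1}\sum_t\mu^t/\nu\le C\delta^2$.

By (14), summand $t$ of (12) is at least $\psi_t-C(1+\mu^t/\nu)$. The iterations $t\le t_1$ thus contribute at least $T^{-1}\sum_{t\le t_1}\psi_t-o(\delta)$.

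**Step 3: Gaussian Approximation on a Window.** Fix $t>t_0$ and $0\le j\le J$, and put $p=t-J$. Run a second copy of the algorithm that shares the history $\mathcal F_{t-j+1}$ and is conditionally independent afterwards. Mark its variables with primes. Let

$$
\tilde N=\sqrt{1-\mu^2}\sum_{i=p}^t\mu^{t-i}\xi_i,\qquad\varrho=\frac{\mu^{2j}-\mu^{2J+2}}{1-\mu^{2J+2}}\in[0,\mu^{2j}].
$$

Conditionally on $\mathcal F_p$, let $(\Xi,\Xi')$ be the Gaussian pair of (F5) with parameters $\mathcal C(W_p)$ and $\varrho$. We claim that there is a coupling with

$$
\mathbb P\big(\|\tilde N-\Xi\|+\|\tilde N'-\Xi'\|>\delta\ \big|\ \mathcal F_p\big)\le C\delta.\tag{15}
$$

For Gaussian noise with constant covariance, $(\tilde N,\tilde N')$ has exactly the law of $\sqrt{1-\mu^{2J+2}}\,(\Xi,\Xi')$. Then (15) follows from $\mu^J\le\delta^3$.

For general noise, fix $K$ and let $T\to\infty$. Then $\alpha,\nu\to0$, while $\delta$ stays bounded away from zero. List the shared increments of $(\tilde N,\tilde N')$ first, followed by those of each continuation. They form a martingale-difference array. Its weights are at most $\sqrt{2\alpha}$ and their squares sum to at most $2$, so Assumption 4.2 gives the Lindeberg condition.

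Within the window, both runs stay within $C\eta J\le C\nu\delta\log(1/\delta)\to0$ of $W_p$. Their conditional covariances therefore approach $\mathcal C(W_p)$ uniformly.

It follows that the Prokhorov distance between the laws of $(\tilde N,\tilde N')$ and $\sqrt{1-\mu^{2J+2}}\,(\Xi,\Xi')$ tends to zero, uniformly over $t$, $j$, histories and admissible problems. Otherwise, a violating sequence would have a subsequence along which $\mathcal C(W_p)$, $\mu^j$ and $\mu^J$ converge, contradicting (F4). The coupling statement in (F4) now gives (15) for $T\ge T_0(K)$.

The older noise is $N_t-\tilde N=\mu^{J+1}N_{p-1}$. The event $\mathcal E=\{\|N_t-\tilde N\|\le\delta\}$ lies in $\mathcal F_p$, and Markov's inequality gives $\mathbb P(\mathcal E^c)\le C\delta^4$.

**Step 4: Descent Against the Frozen Gradient.** By (13), $\|X_t-X_p\|\le C\delta\log(1/\delta)$. On $\mathcal E$, we therefore have $\|M_t/\nu-X_p-\tilde N\|\le C\delta\log(1/\delta)$.

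Apply (15), Lemma B.1 and Lemma 4.4 conditionally on $\mathcal F_p$. With $u=\|X_p\|_*$, on $\mathcal E$ we obtain

$$
\mathbb E[\langle X_p,Q_t\rangle\mid\mathcal F_p]\ge\varphi_t(u)-C\delta^{2/3}u\ge\tfrac12\varphi_t(u)-C\delta^{4/3}.
$$

On $\mathcal E^c$, use (14). By Cauchy–Schwarz, its error term contributes at most $C\,\mathbb P(\mathcal E^c)^{1/2}\le C\delta^2$.

Finally, $\varphi_t(\|X_t\|_*)\le2\varphi_t(u)+o(\delta)$. Hence

$$
\mathbb E\langle X_p,Q_t\rangle\ge\tfrac14\psi_t-o(\delta).\tag{16}
$$

**Step 5: Decay of Update Correlations.** Markov's inequality gives $\mathbb P(\|X_t\|_*>\delta^{1/4})\le C\delta^{-1/2}\psi_t$. So $\|M_t/\nu-\Xi\|\le C\delta^{1/4}$ outside an event of probability $C(\delta+\delta^{-1/2}\psi_t)$.

Apply Lemma B.1 conditionally with $X=0$, and take expectations. This gives

$$
\mathbb E\|Q_t-\mathcal S_{s(t)}(\Xi)\|\le C\varepsilon_t,\qquad\varepsilon_t:=\min\{1,\ \delta^{3/16}+\delta^{-1/2}\psi_t\}.
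$$

The same bound holds for the primed copy. Given $\mathcal F_p$, the matrix $\mathcal S_{s(t)}(\Xi)$ has mean zero. Its mean squared $\Lambda$-norm is $\sum_is_i(t)^2\ell_i\le\mathcal B_t$. Conditional independence and (F5) now give, for $t>t_0$ and $0\le j\le J$,

$$
\mathbb E\big\|\mathbb E[Q_t\mid\mathcal F_{t-j+1}]\big\|_\Lambda^2=\mathbb E\langle Q_t,\Lambda Q_t'\rangle\le\mu^{2j}\mathcal B_t+C\varepsilon_t.\tag{17}
$$

The case $j=0$ bounds $\mathbb E\|Q_t\|_\Lambda^2$.

**Step 6: The Curvature Penalty.** Let $t>t_1$. Each increment $X_{t-j+1}-X_{t-j}$ is $\mathcal F_{t-j+1}$-measurable. By (13) and (17),

$$
\begin{aligned}
|\mathbb E\langle X_t-X_p,Q_t\rangle|
&\le\alpha\delta\sum_{j=1}^J(\mathcal B_{t-j}+C\varepsilon_{t-j})^{1/2}(\mu^{2j}\mathcal B_t+C\varepsilon_t)^{1/2}\\
&\le\alpha\delta\sum_{j=1}^J\Big[\mu^j\,\frac{\mathcal B_{t-j}+\mathcal B_t}2+C\sqrt{\varepsilon_{t-j}}+C\sqrt{\varepsilon_t}\Big].
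\end{aligned}
$$

Add $\frac{\alpha\delta}2\mathbb E\|Q_t\|_\Lambda^2$, sum over $t>t_1$, and divide by $T$. Since $\alpha J\le C\log(1/\delta)$, Jensen's and Young's inequalities bound the result by

$$
(\mu+\tfrac\alpha2)\,\delta\mathcal B+C\delta\log(1/\delta)\big(\delta^{3/32}+\delta^{-1/4}\sqrt\Psi\big)\le\delta\mathcal B+\tfrac18\Psi+o(\delta).\tag{18}
$$

**Step 7: Combining the Bounds.** Substituting Step 2, (16) and (18) into (12) gives $\Psi/8\le2\delta\mathcal B+o(\delta)$. Thus $\Psi\le17\delta\mathcal B$ for small $\delta$.

The function $(u,a)\mapsto u^2/(u+2a)$ is jointly convex. With $u=\mathcal R_T/\nu$, Jensen's inequality gives $u^2\le68\,\delta\mathcal B(u+2\mathcal A)$. For small $\delta$, this forces $u\le\mathcal A/10$, and hence $u^2\le144\,\delta\mathcal A\mathcal B$.

Finally, (11) gives $\nu^2\delta\le\sqrt{\mathcal D/(\mathcal BT)}$. Therefore $\mathcal R_T^2\le144\,\mathcal A\sqrt{\mathcal B\mathcal D/T}$, which is (4). ∎

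## Appendix C. Proof of the separation

### C.1 Setup and notation

The loss combines a long shallow slope with a sharp quadratic. Trading slow descent against noise-driven fluctuation is familiar from lower bounds for SGD [17]. Put

$$
\lambda=\gamma^2r,\quad h=\frac{2r}\gamma,\quad\epsilon=c\Big(\frac{\gamma r^3\mathcal D}T\Big)^{1/4},\quad a=\frac{4\epsilon}{r-1},\quad R=\frac{\mathcal D}{8\epsilon}.
$$

Let $f'(x)=\min\{a,\,a+x+R\}$, start at $W_1=0$, and define

$$
l(W)=\frac\lambda2|W^\top e_1|^2+\sum_{i=2}^rf(W_{ii}).
$$

This loss is convex and $\Lambda$-smooth. Its gap is $(r-1)(aR+a^2/2)=\mathcal D/2+8\epsilon^2/(r-1)$, which is at most $\mathcal D$ for large $T$. Every threshold on $T$ below is independent of $n$ and of Muon's hyperparameters.

### C.2 Detailed proof of Theorem 4.8

**Step 1: The Upper Bound for SAMuon-lite.** For large $n$, Lemma 4.4(a) applies, and $\sum_i\varsigma_i/s_i\le3r/\gamma$. Hence

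$$
\mathbb E[\langle g_t,Q_t\rangle\mid\mathcal F_t]\ge\varphi(\|g_t\|_*),\qquad\varphi(u)=\frac{u^2}{4(u+6r/\gamma)} .
$$

Let $\vartheta$ be the angle between $u_1(G_t)$ and $e_1$. Then $\|Q_t\|_\Lambda^2\le\gamma^2r+\lambda(1+\gamma^2\sin^2\vartheta)$.

The top eigengap of $\Sigma^2$ is at least $3$. If $\|g_t\|_*\le\theta\le1$, then $\mathbb E[\|G_tG_t^\top-\Sigma^2\|^2\mid\mathcal F_t]\le C_r(\theta^2+1/n)$. Choose $\theta$ small and $n$ large, depending only on $r$ and $\gamma$. Then (F2) gives $\mathbb E[\sin^2\vartheta\mid\mathcal F_t]\le\gamma^{-2}$, so $\mathbb E[\|Q_t\|_\Lambda^2\mid\mathcal F_t]\le3\gamma^2r$.

If $\|g_t\|_*>\theta$, use $\|Q_t\|_\Lambda^2\le\gamma^2\operatorname{tr}\Lambda$ instead. For large $T$ we have $\eta\gamma^2\operatorname{tr}\Lambda\le\varphi(\theta)$. In both cases,

$$
\mathbb E[l(W_{t+1})\mid\mathcal F_t]\le l(W_t)-\frac\eta2\varphi(\|g_t\|_*)+\frac32\eta^2\gamma^2r .
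$$

Summing and applying Jensen's inequality gives $\varphi(\mathcal R_T)\le5\gamma\sqrt{r\mathcal D/T}$. For large $T$, this forces $\mathcal R_T\le3r/\gamma$, and then $\mathcal R_T^2\le180\sqrt{r^3\mathcal D/T}$. This proves the first claim.

**Step 2: Reducing Muon to a Deterministic System.** Muon's updates have rows of unit length. If $\eta\ge\epsilon T/\lambda$, then $\|g_2\|_*\ge\epsilon T$ and we are done.

Otherwise, $(\eta,\mu)$ lies in the compact set $[0,\epsilon T/\lambda]\times[0,1]$. Use the rescaled buffer $Y_t=\mu Y_{t-1}+G_t$, so that $Q_t=(Y_tY_t^\top)^{-1/2}Y_t$. This recursion also makes sense at $\mu=1$.

Every row of $W_t$ and $Y_t$ is a linear combination of $e_2,\dots,e_r\in\mathbb R^n$ and the $rT$ rows of $Z_1,\dots,Z_T$. The coefficients and the norms $\|g_t\|_*$ depend only on $\eta$, $\mu$ and the Gram matrix of these vectors.

When that Gram matrix is the identity, different rows evolve in orthogonal subspaces and $Y_tY_t^\top\succeq\Sigma^2$. Muon then simply normalises each row. By induction on $t$, the dependence on the Gram matrix is continuous at the identity, uniformly over the compact parameter set.

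As $n\to\infty$, the Gram matrix tends to the identity in probability. It therefore suffices to prove $T^{-1}\sum_t\|g_t\|_*>2\epsilon$ in this orthonormal system. Suppose instead that the average is at most $2\epsilon$. Put $\tau=\min\{1/\alpha,\,T^{2/3}\}$.

**Step 3: The Bulk Requires a Large Step.** All bulk rows follow the same dynamics. While $W_{ii}\ge-R$, the gradient has nuclear norm at least $4\epsilon$. These entries must therefore pass $-R$ by time $T$. Until they do, each step moves them by at most

$$
\eta\min\Bigg\{1,\ \frac{a\sum_{j<t}\mu^j}{(\sum_{j<t}\mu^{2j})^{1/2}}\Bigg\}\le\eta\min\{1,a\sqrt{2/\alpha}\}\le\eta a\sqrt{2\tau}.
$$

The last inequality uses $aT^{1/3}\ge1$, which holds for large $T$. Consequently,

$$
\eta\sqrt\tau\ge\frac{(r-1)\mathcal D}{32\sqrt2\,\epsilon^2T}.\tag{19}
$$

**Step 4: The Head Buffer Stays Large.** Let $b_t$, $y_t$ and $z_t$ be the first rows of $g_t$, $Y_t$ and $Z_t$. Hats denote normalised vectors. Then $b_1=y_0=0$ and

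$$
y_t=\mu y_{t-1}+b_t+hz_t,\qquad b_{t+1}=b_t-\lambda\eta\,\hat y_t,\qquad\sum_{t\le T}|b_t|\le2\epsilon T .
$$

The unit vector $z_t$ is orthogonal to $b_t$ and to all earlier vectors. We claim that $|y_t|\ge h\sqrt\tau/8$ for all but $T/16$ indices. If $\tau\le64$, this follows from $|y_t|\ge h$.

Suppose $\tau>64$, and consider the squared area $\Omega_t=|b_t|^2|y_t|^2-\langle b_t,y_t\rangle^2$. Adding a multiple of one vector to the other preserves area, so

$$
\Omega_t=\mu^2\Omega_{t-1}+h^2|b_t|^2 .
$$

In particular, $\Omega_2=(h\lambda\eta)^2>0$ and $\Omega_T\le T^3\Omega_2$. Since $\Omega_t\le|b_t|^2|y_t|^2$, for $t\ge3$ we have

$$
\frac{h^2}{|y_t|^2}\le1-\frac{\mu^2\Omega_{t-1}}{\Omega_t}\le\log\frac{\Omega_t}{\mu^2\Omega_{t-1}} .
$$

Telescoping and using $\alpha\le1/\tau$ gives, for large $T$,

$$
\frac1T\sum_t\frac{h^2}{|y_t|^2}\le2\log\frac1\mu+\frac{2+3\log T}T\le\frac4\tau .
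$$

Markov's inequality proves the claim.

**Step 5: The Head Requires a Small Step.** Set $c_1=1/6144$. Let $q$ be the largest integer such that

$$
w:=\sqrt{q\min\{q,\tau\}}\le c_1h\sqrt\tau/\epsilon .
$$

Recall that $\epsilon$ has order $T^{-1/4}$. For large $T$, we therefore have $1\le q\le T/4$ and $w\ge c_1h\sqrt\tau/(2\epsilon)$. If $\tau=T^{2/3}$, then also $q\le\tau$. Thus $\min\{q,1/\alpha\}=\min\{q,\tau\}$ in all cases.

The quantity $|b_t|+|b_{t+q}|+q^{-1}\sum_{i=1}^q|b_{t+i}|$ sums to at most $6\epsilon T$ over $t\le T-q$. By Step 4, we can choose $t$ at which it is at most $12\epsilon$ and $|y_t|\ge h\sqrt\tau/8$.

Define the gradient-free evolution $x_0=y_t$ and $x_j=\mu x_{j-1}+hz_{t+j}$. Since $|x_j|^2=\mu^2|x_{j-1}|^2+h^2$ and $\mu^2\ge1-2/\tau$, induction gives $|x_j|\ge h\sqrt\tau/8$. For $i\le j$,

$$
\langle\hat x_i,\hat x_j\rangle=\prod_{m=i+1}^j\Big(1-\frac{h^2}{|x_m|^2}\Big)^{1/2}\ge\max\Big\{0,\ 1-\frac{64(j-i)}\tau\Big\}.
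$$

For each $i<q$, at least $\min\{q,\tau\}/128$ indices $j<q$ satisfy $|i-j|\le\tau/128$. Hence $|\sum_{j<q}\hat x_j|\ge w/16$.

The true buffer satisfies $|y_{t+j}-x_j|\le\sum_{i=1}^j\mu^{j-i}|b_{t+i}|$. Using $|\hat y-\hat x|\le2|y-x|/|x|$, we obtain

$$
\sum_{j<q}|\hat y_{t+j}-\hat x_j|\le\frac{16}{h\sqrt\tau}\cdot12\epsilon w^2\le192c_1w=\frac w{32}.
$$

Therefore $12\epsilon\ge|b_t-b_{t+q}|\ge\lambda\eta w/32$, which gives

$$
\lambda h\,\eta\sqrt\tau\le768\,\epsilon^2/c_1.\tag{20}
$$

**Step 6: The Contradiction.** We have $\lambda h(r-1)\ge\gamma r^3$. So (19) and (20) imply $\epsilon^4\ge c_2\gamma r^3\mathcal D/T$ for an absolute constant $c_2>0$. This is false when $c^4<c_2$. ∎

## Appendix D. Proofs of the worst-case results

### D.1 Detailed proof of Proposition 5.1

**Step 1: A Constant Gradient.** Put $\epsilon=\frac q{12}\sqrt{L\mathcal D/T}$, and let $S$ be the $r\times n$ diagonal matrix with entries $s_i$. Let $G$ be diagonal with strictly decreasing positive entries, the first equal to $\epsilon$. Take the others so small that $p:=\langle G,S\rangle\le2\epsilon$.

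Let $\perp$ denote projection onto the orthogonal complement of $S$. Start at $W_1=0$ and set

$$
l(W)=f(\langle W,S\rangle/q)+\langle G_\perp,W_\perp\rangle+\frac L2\|W_\perp\|^2 .
$$

The last two terms have gap at most $2\epsilon^2/L\le\mathcal D/72$.

Suppose $f'(-j\eta q)=p/q$ for $0\le j<T$. Induction then gives $W_t=-(t-1)\eta S$, $g_t=G$, $M_t=(1-\mu^t)G$ and $Q_t=S$. Hence $\mathcal R_T\ge\epsilon$. It remains to find such an $f$ that is $L$-smooth with gap at most $\mathcal D/2$.

**Step 2: Choosing the Scalar Function.** Put $\eta_0=\mathcal D/(4pT)$. If $\eta\le\eta_0$, take $f'(x)=p/q+L\min\{0,x+T\eta q\}$. Its gap is $T\eta p+p^2/(2Lq^2)\le\mathcal D/2$.

Otherwise, let $\eta'=\eta/\lfloor\eta/\eta_0\rfloor\in[\eta_0,2\eta_0]$ and take

$$
f(x)=\frac{p\eta'}{2\pi}\sin\frac{2\pi x}{\eta'q}.
$$

Its gap is below $\mathcal D/2$, and $|f''|\le8\pi p^2T/(\mathcal Dq^2)\le32\pi L/144<L$. ∎

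### D.2 Detailed proof of Theorem 5.2

**Step 1: Update Energy Is Controlled by Progress.** Put $p_t=\langle M_t,Q_t\rangle$ and $\Delta_t=g_t-M_t$. The cap gives $\|Q_t\|^2\le p_t/\rho$. Since $x\min\{1,x/\rho\}\ge x-\rho/4$, we also have $p_t\ge\|M_t\|_*-r\rho/4$. Young's inequality gives

$$
\langle g_t,Q_t\rangle\ge\frac{p_t}2-\frac{\|\Delta_t\|^2}{2\rho}.
$$

Let $\bar p$ and $\bar d$ be the averages of $\mathbb Ep_t$ and $\mathbb E\|\Delta_t\|^2$ over $t\le T$.

**Step 2: The Squared Tracking Error.** For $t\ge2$, we have $\Delta_t=\mu(\Delta_{t-1}+g_t-g_{t-1})-\alpha\xi_t$. Unbiasedness and smoothness yield

$$
\mathbb E\|\Delta_t\|^2\le\mu\,\mathbb E\|\Delta_{t-1}\|^2+\frac{L^2\eta^2}{\alpha\rho}\,\mathbb Ep_{t-1}+\alpha^2\sigma^2 .
$$

Also $\mathbb E\|\Delta_1\|^2\le2L\mathcal D+\alpha^2\sigma^2$. Summing and substituting $\eta=\alpha\rho/(2L)$ gives $\bar d\le2V+\rho\bar p/4$.

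**Step 3: Summing the Descent Inequality.** Since $L\eta/(2\rho)\le1/4$,

$$
\frac{2V}\rho\ge\frac{\mathcal D}{\eta T}\ge\frac{\bar p}4-\frac{\bar d}{2\rho}\ge\frac{\bar p}8-\frac V\rho .
$$

Thus $\bar p\le24V/\rho$ and $\bar d\le8V$. With $\rho=10\sqrt{V/r}$,

$$
\mathcal R_T\le\bar p+\frac{r\rho}4+\sqrt{r\bar d}\le(2.4+2.5+\sqrt8)\sqrt{rV}\le8\sqrt{rV}.
$$

The stated choice of $\alpha$ gives $V\le2\sqrt{L\mathcal D\sigma^2/T}+L\mathcal D/T$, which proves the last claim. ∎
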